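# The Sharp Threshold for Exact Covariate Balance in High-Dimensional Contingency Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many units an experiment needs before its two arms can be given the same contingency tables, up to the parity of the cell counts. Each of $n$ independent units has $d\to\infty$ categorical covariates, whose law has density bounded above and below relative to a nondegenerate product law. The tables have a fixed order $q$ and $B$ free cells, with $n$ even and $n/B\to\infty$. Exact balance becomes possible at $n\sim\frac12B\log_2B$. For any prescribed bounded rounding of the half-counts, an explicit log-determinant locates the transition to within $o(B)$ units. For all pairs of binary covariates the threshold is $\frac12d^2\log_2d$, whereas the earlier general theory requires order $d^6\log^2d$ units. At a fraction $\gamma<1$ of the threshold, the optimal maximum cell imbalance is $n^{(1-\gamma)/2+o_P(1)}$. Above it, the conditional minimax excess variance over order-$q$ outcome models is of order $1/n$ with high probability. For outcomes with bounded fourth moments, uniform randomization over exactly balanced assignments gives an asymptotically normal Horvitz–Thompson estimator. The results concern existence, and we give no efficient algorithm.

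## 1 Introduction

This paper finds the sample size at which assignment can remove all covariate imbalance that arithmetic allows it to remove. Our starting point is the capacity characterization in [Source]. There, the minimax excess variance for pairwise Sobolev models of smoothness $s\le1$ is of order $\min\{1,(\binom d2/n)^s\}$. Balance thus begins to work once the units outnumber the interactions. We ask when it becomes exact.

The question is natural for categorical covariates. Exact balance then means that the arms have the same two-way tables, or more generally the same $q$-way tables, except that odd counts must be rounded. Stratification on full profiles needs exponentially many units in $d$. For $B$ balanced features, the rounding procedure of [Source] guarantees imbalances of order $\sqrt B$, however large the sample.

Let $v(x)$ list the indicators of the $B$ free cells, and put $\Sigma=\mathbb E[v(X)v(X)^{\mathsf T}]$. Suppose that $q$ is fixed, $n/B\to\infty$, and the covariate law is within bounded density ratio of a nondegenerate product law. Theorem 1 shows that a prescribed rounding of the half-counts becomes attainable when $n$ crosses
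$$H_n=\tfrac12\log_2\det(\pi n\Sigma/2).$$
An assignment has $n$ bits, and matching the tables costs $H_n$ of them. Above the threshold there are $2^{n-H_n+o_P(B)}$ exactly balanced assignments. Below it there are none with high probability. To first order the threshold is
$$n^\star=\tfrac12B\log_2B,$$
which does not depend on the covariate law.

Three further results hold in the same setting. Theorem 2 gives the exponent of the optimal imbalance below the threshold. Theorem 3 shows that the conditional minimax excess variance reaches its floor, of order $1/n$, at $n^\star$. For comparison, $B/n$ is of order $1/\log n$ there. Theorem 4 gives a normal limit for the estimator under exact balance, assuming bounded fourth moments.

The paper continues with related work, the setup, the main results, the assignment procedure, and a discussion. The appendices contain all proofs.

## 2 Related work

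Our statistical criterion comes from Cytrynbaum [2026] and [Source], and its conditional version from Kallus [2018]. Cytrynbaum's upper bounds use the Gram–Schmidt Walk design of Harshaw et al. [2024], and [Source] uses ordered rounding. Spencer [1985] gives cell imbalance $O(\sqrt B)$ for arbitrary covariates. These guarantees do not reach bounded imbalance as $B$ grows.

Marginal balance is a classical design goal [Pocock and Simon, 1975], studied with diverging dimension by Tao and Zhang [2026]. In matching, exact equality of tables is called fine balance [Rosenbaum et al., 2007] or strength-$q$ balance [Hsu et al., 2015]. Our design is rerandomization [Morgan and Rubin, 2012] with an exact acceptance rule. Wang and Li [2022] obtain ideal precision from rerandomization with $o(\log n)$ features. Theorem 4 allows about $2n/\log_2n$ features in our superpopulation model.

The closest mathematical comparison is Franks and Saks [2020, Theorem 2.3], which builds on Kuperberg et al. [2017]. For independent lattice vectors in dimension $B$ satisfying an aperiodicity condition, they show that parity is the only obstruction to balance. Their theorem requires $n\gtrsim B^3\log^2B$.

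Smaller samples are known to suffice when the features are independent. For Bernoulli matrices, Hoberg and Rothvoss [2019] need order $B^2\log B$ columns, and Potukuchi [2018] and Altschuler and Niles-Weed [2022] reach order $B\log B$. Borgs et al. [2001] find the transition for integer partitioning, and Turner et al. [2020] treat Gaussian vectors. The multivariate second-moment calculations in this literature factor over features. That is unavailable for $q\ge2$, where order $d^q$ features are functions of $d$ variables.

Our proof adapts several known ideas. Weighted second moments go back to Achlioptas and Peres [2004]. Removing the leading fluctuations of a count is the idea of small subgraph conditioning [Robinson and Wormald, 1992], used for the symmetric perceptron by Abbe et al. [2021]. Appendix A uses Weyl differencing, as in the decoupling of Costello et al. [2006], and a classical counting argument of Vinogradov. The new ingredients are unit weights defined by a fixed point and a Poincaré bound on the reweighted second moment.

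## 3 Setup and assumptions

Throughout, $q\ge1$, $\Lambda\ge2$ and $K\ge1$ are fixed. Limits are taken as $d\to\infty$, with $n=n(d)$ even and $n/B\to\infty$. All laws may vary with $d$. Positive constants $c,C$ depend only on fixed parameters and may change between occurrences. "With high probability" means with probability tending to one.

### 3.1 Sampling and tables

**Assumption 1** (Categorical covariate sample). The vectors $X_1,\dots,X_n$ are independent with law $P$ on $\mathcal X=\prod_{j\le d}\{0,\dots,R_j-1\}$, where $R_j\ge2$. There is a product law $Q=\bigotimes_jQ_j$ with every level probability at least $1/\Lambda$ and
$$1/\Lambda\le dP/dQ\le\Lambda.$$

This is a categorical analogue of the bounded-density condition of Cytrynbaum [2026]. It implies $R_j\le\Lambda$.

**Definition 1** (Basic cells). A basic cell $\alpha=(A,a)$ consists of a set $A$ of at most $q$ coordinates and a nonzero level $a_j$ for each $j\in A$. Its order is $|\alpha|=|A|$, and its indicator is $v_\alpha(x)=\prod_{j\in A}1\{x_j=a_j\}$. In particular $v_\emptyset=1$. Let $B$ count the basic cells, and let $B_q$ count those of order $q$.

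Thus $B\asymp d^q$ and $B_q/B\to1$. For binary covariates, $B=\sum_{k\le q}\binom dk$. The span $\mathcal F$ of the $v_\alpha$ is the space of functions with interactions of order at most $q$.

The imbalance of an assignment $z\in\{-1,1\}^n$ is
$$S(z)=\sum_iz_iv(X_i)\in\mathbb Z^B.$$
Every cell of a table on at most $q$ covariates has an indicator that is a signed sum of at most $\Lambda^q$ basic indicators. The largest difference between the arms in any such cell is therefore a norm $\|S(z)\|_{\rm tab}$, with
$$\|u\|_\infty\le\|u\|_{\rm tab}\le\Lambda^q\|u\|_\infty.$$

### 3.2 Exact balance

Let $\Delta^\star$ be the minimum of $\|S(z)\|_{\rm tab}$ over assignments with equal arms. The class of $S(z)$ modulo two does not depend on $z$. Hence $\Delta^\star\ge\Delta_{\rm par}$, where
$$\Delta_{\rm par}=\min\Big\{\|u\|_{\rm tab}:u\in\mathbb Z^B,\ u_\emptyset=0,\ u\equiv\sum_iv(X_i)\bmod2\Big\}\le\Lambda^q.$$

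**Definition 2** (Rounding rule). A rounding rule is a deterministic set $\mathcal T\subset\{t\in\mathbb Z^B:t_\emptyset=0,\ \|t\|_\infty\le K\}$ with exactly one element in each of the $2^{B-1}$ possible classes modulo two. An assignment is exactly balanced if $S(z)\in\mathcal T$. Let $N$ count these assignments.

The standard rule is $\mathcal T=\{0\}\times\{0,1\}^{B-1}$. It treats half of every basic cell, rounded up.

### 3.3 Outcomes and excess variance

For potential outcomes $Y(0),Y(1)$, put
$$\tau=\mathbb E[Y(1)-Y(0)],\qquad m(x)=\tfrac12\mathbb E[Y(1)+Y(0)\mid X=x].$$
The Horvitz–Thompson estimator and the variance benchmark are
$$\hat\tau=\frac2n\sum_iZ_iY_i\Big(\frac{Z_i+1}2\Big),$$
$$V^*=\operatorname{Var}\mathbb E[Y(1)-Y(0)\mid X]+2\mathbb E\operatorname{Var}(Y(1)\mid X)+2\mathbb E\operatorname{Var}(Y(0)\mid X).$$
Excess variance above $V^*$ is the expected scaled squared imbalance of $m$ [Cytrynbaum, 2026, Proposition 2.3]. We evaluate that loss at the realized sample.

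**Definition 3** (Conditional minimax excess). With the infimum over laws $\mathsf D$ on signs having fair marginals, put
$$\mathcal R=\inf_{\mathsf D}\ \sup_{m\in\mathcal F,\ \|m\|_{L^2(P)}\le1}\ \frac4n\,\mathbb E_{\mathsf D}\Big(\sum_iZ_im(X_i)\Big)^2.$$
The law $\mathsf D$ may depend on the sample and on $P$.

## 4 Main results

Lemma 1 gives $H_n=\frac B2\log_2n+O(B)$. Since $n/B\to\infty$, it follows that $n-H_n=n-n^\star+o(n)$.

### 4.1 The exact-balance threshold

**Theorem 1** (Sharp threshold). Under Assumption 1, the following hold for every fixed $\varepsilon>0$ and every sequence of rounding rules.

(a) If $n\ge H_n+\varepsilon B$, then $N\ge1$ with high probability, and
$$\log_2N=n-H_n+o_P(B).$$
Moreover, $\Delta^\star=\Delta_{\rm par}$ with high probability.

(b) If $n\le H_n-\varepsilon B$, then $N=0$ with high probability.

### 4.2 Imbalance below the threshold

**Theorem 2** (Optimal imbalance exponent). Under Assumption 1, if $n/n^\star\to\gamma\in(0,\infty)$, then
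$$\frac{\log\max\{1,\Delta^\star\}}{\log n}\longrightarrow\max\Big\{0,\frac{1-\gamma}2\Big\}\quad\text{in probability}.$$

Allowing a bounded or subpolynomial tolerance therefore leaves the first-order threshold unchanged.

### 4.3 The excess-variance floor

**Theorem 3** (Conditional minimax excess). Under Assumption 1, fix $\varepsilon>0$.

(a) If $n\ge H_n+\varepsilon B$, then $c/n\le\mathcal R\le C/n$ with high probability.

(b) If $n/n^\star\to\gamma\in(0,1)$, then $\mathcal R\ge n^{-\gamma-\varepsilon}$ with high probability.

### 4.4 Causal precision under exact balance

**Theorem 4** (Normal limit). Let the triples $(X_i,Y_i(0),Y_i(1))$ be independent and identically distributed, satisfy Assumption 1, and have uniformly bounded fourth outcome moments. Suppose $n\ge H_n+\varepsilon B$ for a fixed $\varepsilon>0$, and assign treatment by Algorithm 1 below. Let $\Pi$ be the $L^2$ projection onto $\mathcal F$. If
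$$V_d:=V^*+4\|m-\Pi m\|_{L^2(P)}^2\longrightarrow V,$$
then $\sqrt n(\hat\tau-\tau)\Rightarrow\mathcal N(0,V)$.

The outcome model need not be correctly specified. Its order-$q$ part is removed, and its remainder has the same asymptotic cost as under independent signs.

## 5 A distribution-free assignment procedure

**Algorithm 1** (Uniform exact balance).

1. Fix a rounding rule, for example the standard one.
2. If $N\ge1$, draw an exactly balanced assignment uniformly. Otherwise use complete randomization.
3. Multiply all signs by one independent fair sign.

The design is fair and outcome-independent. With the standard rule it uses no knowledge of $P$ or $Q$.

The analysis is guided by the following heuristic. A unit of high leverage is harder to balance and lowers $N$ slightly. Unless leverage is constant, these effects can accumulate and prevent $N$ from concentrating around its mean.

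We therefore study $N\prod_ih(X_i)$. A fixed-point argument chooses $h$ so that, in the central Fourier region, every profile has the same first-order effect on this weighted count. The remaining correlation between two assignments has four vanishing means. Four applications of the Poincaré inequality then show that its effect is negligible whenever $B/n\to0$. The weights appear only in the proof.

## 6 Discussion and extensions

### 6.1 Two sample-size scales

In [Source], vanishing excess requires $n/B\to\infty$. In the categorical model, a further factor $\frac12\log_2B$ brings the conditional excess down to its arithmetic floor. For binary pairs, the standard rule then leaves a difference of at most two units in every cell of every $2\times2$ table.

The analysis of $N$ uses the table structure only through Lemmas 1, 3 and 4. It applies to any bounded integer feature vector with a coordinate equal to one for which their conclusions hold.

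### 6.2 Limitations and future work

The results cover two equal arms, fixed interaction order, boundedly many levels, and bounded departures from independence. They complement the continuous-covariate theorem of [Source] and do not contain it. Theorem 3 holds with high probability over the sample, and does not bound the risk averaged over exceptional samples. Efficient computation and variance estimation remain open.

# Appendices

## A Feature geometry and characteristic functions

Write $g_\theta=\theta^{\mathsf T}v$, $\|\theta\|^2=\theta^{\mathsf T}\Sigma\theta$ and $\|u\|_*^2=u^{\mathsf T}\Sigma^{-1}u$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_p$ is the $L^p(P)$ norm. For real $u$, put $[u]=\operatorname{dist}(u,2\pi\mathbb Z)$. For an array $\Theta$, let $[\Theta]^2$ be the sum of $[\cdot]^2$ over its entries.

Let $d\mu=(2\pi)^{-B}d\theta$. Integrals against $\mu$ run over $(\mathbb R/2\pi\mathbb Z)^B$ unless a domain is shown. Define
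$$\mathcal H=\{h:\mathcal X\to[\tfrac12,2]:\mathbb Eh=1\},\qquad\varphi_h(\theta)=\mathbb E[h\cos g_\theta],\qquad J_k(h)=\int|\varphi_h|^kd\mu.$$
Then $\varphi_h$ is the characteristic function of $\sigma v(X)$, where $X\sim hP$ and $\sigma$ is an independent fair sign.

**Lemma 1** (Feature geometry).

(i) $\|g_\theta\|_4\le C\|\theta\|$.

(ii) There is a lower unitriangular matrix $L$ with $\|u\|_*\asymp|Lu|$ and $\|\theta\|\asymp|L^{-\mathsf T}\theta|$. The rows of $L$ and $L^{-1}$ have $\ell_1$ norm at most $2^q$. In particular, $\|u\|_*^2\le CB\|u\|_\infty^2$ and $\log\det\Sigma=O(B)$.

(iii) $\sum_{|\alpha|=q}\theta_\alpha^2\le C\|\theta\|^2$, and $\|\theta\|\ge c$ for nonzero $\theta\in\mathbb Z^B$.

*Proof.* Under a product law with level probabilities at least $1/\Lambda$, functions of order at most $q$ satisfy $\|g\|_{L^4}\le C(q,\Lambda)\|g\|_{L^2}$ [O'Donnell, 2014, Theorem 10.21]. The density bounds give (i).

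List the cells by increasing order, and define $\tilde v=Lv$ by
$$\tilde v_\alpha=\prod_{j\in A}\big(1\{x_j=a_j\}-Q_j(a_j)\big).$$
Expanding products gives the row bounds. The matrix $\mathbb E_Q\tilde v\tilde v^{\mathsf T}$ is block diagonal over $A$. Each block is a tensor product of covariance matrices with eigenvalues in $[\Lambda^{-2},1]$. Hence $cI\preceq L\Sigma L^{\mathsf T}\preceq CI$, which gives (ii).

The vectors $\theta$ and $L^{-\mathsf T}\theta$ agree at the highest order where $\theta$ is nonzero. This gives (iii). ∎

Put $D=\lfloor d/q\rfloor$. Let $y_1,\dots,y_d$ be independent, taking the values $\pm1$ with probability $1/(2\Lambda)$ each and zero otherwise. Their characteristic function $f$ satisfies $0\le f(u)\le e^{-c[u]^2}$.

A *$k$-selection* consists of disjoint blocks $I_1,\dots,I_k$ of $D$ coordinates, and a nonzero level $a_j$ for each coordinate. It extracts from $\theta$ the array $\Theta$ of coefficients having one coordinate in each block, at the selected levels. A uniformly random selection contains any given cell of order $k$ with probability at least $c$. Put
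$$\Theta(y)=\sum\Theta_{j_1\dots j_k}y_{j_1}\cdots y_{j_k},\qquad\beta(\Theta)=\mathbb E\cos\Theta(y).$$

**Lemma 2** (Decoupling). Let $1\le k\le q$.

(i) If $\theta$ vanishes at orders above $k$, then $|\mathbb E_Qe^{ig_\theta}|^{2^k}\le\beta(\Theta)$.

(ii) $1-\beta(\Theta)\ge c\min\{1,[\Theta]^2\}$.

(iii) Let $r_1,\dots,r_k$ be independent sums of $D$ copies of $y_1$, and put $\psi_k(u)=\mathbb E\cos(ur_1\cdots r_k)\in[0,1]$. Then $\beta(\Theta)\le\prod\psi_k(\Theta_{j_1\dots j_k})^{1/D^k}$.

*Proof.* (i) Under $Q$, call each block coordinate active independently with probability $2/\Lambda$. An active coordinate is a fair choice between $0$ and $a_j$. An inactive one follows the residual law. Condition on the active set and on all other coordinates. Then $g_\theta$ is a multilinear polynomial of degree at most $k$ in fair bits $b_j$.

Apply Cauchy–Schwarz once per block, duplicating that block's bits. This bounds the $2^k$th power of the conditional mean by the mean of $e^{i\Omega}$, where $\Omega$ is the $k$-fold alternating difference of $g_\theta$. Monomials that miss a block cancel. Thus $\Omega=\Theta(y)$ with $y_j=1\{j\text{ active}\}(b_j-b_j')$. Jensen's inequality removes the conditioning.

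(ii) Let $\Theta_j$, $j\in I_1$, be the slices of $\Theta$. Integrating the first block gives
$$\beta(\Theta)=\mathbb E\prod_{j\in I_1}f(\Theta_j(y)).\tag{1}$$
We use induction, starting at $k=0$ from $1-\cos u\ge c[u]^2$.

For a slice with $[\Theta_j]>0$, put $\ell=\lceil1/[\Theta_j]\rceil$. Then $[\ell\Theta_j]\ge1$, because either $\ell=1$ or the reduced entries have modulus at most $2$ after multiplication by $\ell$. By induction, $[\ell\Theta_j(y)]\ge c$ with probability at least $c$. Since $[\ell u]\le\ell[u]$,
$$\mathbb P\big([\Theta_j(y)]^2\ge w_j\big)\ge c,\qquad w_j:=c\min\{1,[\Theta_j]^2\}.$$
Let $w=\sum_jw_j$ and $T=\sum_jw_j1\{[\Theta_j(y)]^2\ge w_j\}$, so that $T\le w$. By (1),
$$1-\beta(\Theta)\ge\mathbb E(1-e^{-cT})\ge\frac{c\,\mathbb ET}{\max\{1,w\}}\ge c\min\{1,w\}\ge c\min\{1,[\Theta]^2\}.$$

(iii) Hölder's inequality in (1) gives
$$\beta(\Theta)\le\prod_j\big(\mathbb Ef(\Theta_j(y))^D\big)^{1/D}=\prod_j\big(\mathbb E\cos(r_1\Theta_j(y))\big)^{1/D}.$$
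Repeat on each remaining block, keeping the earlier multipliers inside the expectation. ∎

Let $\mathcal L=2\pi\mathbb Z^B+\pi\mathbb Ze_\emptyset$. Distances to this lattice use $\|\cdot\|$.

**Lemma 3** (Aperiodicity). For $h\in\mathcal H$,
$$1-|\varphi_h(\theta)|\ge c\min\{1,\operatorname{dist}(\theta,\mathcal L)^2\}.$$

*Proof.* Put $\delta(g)=(\mathbb E_Q[g]^2)^{1/2}$, which is subadditive in $g$. We claim that $\operatorname{dist}(\theta,2\pi\mathbb Z^B)\le C\delta(g_\theta)$ whenever $\delta=\delta(g_\theta)$ is below a small constant. We use induction on the highest order $k$ of $\theta$. The case $k=0$ is immediate.

We have $|\mathbb E_Qe^{ig_\theta}|\ge1-\delta^2/2$. Lemma 2(i)–(ii) therefore gives $[\Theta]^2\le C\delta^2$ for every $k$-selection. Averaging over selections yields $\sum_{|\alpha|=k}[\theta_\alpha]^2\le C\delta^2$.

Reduce these coefficients modulo $2\pi$ into $[-\pi,\pi]$. Then $g'=\sum_{|\alpha|=k}\theta_\alpha\tilde v_\alpha$ has $\|g'\|_2\le C\delta$. The function $g_\theta-g'$ has order below $k$, and $\delta(g_\theta-g')\le C\delta$. Induction proves the claim.

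Finally, $1-\varphi_h(\theta)\ge c\,\delta(g_\theta)^2$ and $1+\varphi_h(\theta)=1-\varphi_h(\theta+\pi e_\emptyset)$. ∎

**Lemma 4** (Return probability). There is an even $k_0\asymp B$ such that, uniformly in $h\in\mathcal H$,
$$J_{k_0}(h)\le B^{-(1/2-o(1))B}.$$

*Proof.* For even $k$, $J_k(h)$ is the probability that $k$ independent steps $\sigma_iv(X_i)$ sum to zero. Replacing $hP$ by $Q$ costs a factor at most $(2\Lambda)^k$. This is $e^{O(B)}$ at $k=k_0$, so it suffices to treat $Q$.

Put $\psi=\psi_q$ and $s=2q+2$. Take the geometric mean of the bounds in Lemma 2(i) and (iii) over all $q$-selections. For $k_0$ a large enough multiple of $B$,
$$|\mathbb E_Q\cos g_\theta|^{k_0}\le\prod_{|\alpha|=q}\psi(\theta_\alpha)^s.$$
Since $B\asymp D^q$ and $B_q\sim B$, it remains to show
$$\int_0^{2\pi}\psi(u)^s\,du\le D^{-q/2+o(1)}.\tag{2}$$
For $q=1$, this follows from $\psi(u)\le e^{-cD[u]^2}$.

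For $q\ge2$, put $\rho=D^{-1/2}\log D$, $U=(\sqrt D\log D)^{q-1}$ and $w=|r_2\cdots r_q|$. Then $\psi(u)=\mathbb Ef(uw)^D$. Each $r_l$ has atoms of size at most $C/\sqrt D$. Hoeffding's inequality and the divisor bound give
$$\mathbb P(w\notin[1,U])\le C/\sqrt D,\qquad\mathbb P(w=\ell)\le D^{o(1)}/U\quad(1\le\ell\le U).$$
Also $f(uw)^D\le e^{-c\log^2D}$ when $[uw]>\rho$.

Suppose $\psi(u)\ge\zeta\ge D^{-1/4}$. Then at least $\zeta'U$ integers $\ell\in[1,U]$ satisfy $[\ell u]\le\rho$, where $\zeta'=\zeta D^{-o(1)}\ge8\rho$. Two of them differ by some $b\le2/\zeta'$, so $\delta:=[bu]\le2\rho$.

If $\delta>0$, then along each residue class modulo $b$ the point $\ell u$ moves around the circle in steps of size $\delta$. It passes through $[-\rho,\rho]$ at most $\delta U/b+2$ times, for at most $4\rho/\delta$ terms each time. Hence $\zeta'U\le4\rho U+8b\rho/\delta$. In all cases,
$$[bu]\le16b\rho/(\zeta'U).$$
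Summing over $b$ shows that $\{\psi\ge\zeta\}$ has measure at most $C\rho/(\zeta'^3U)=\zeta^{-3}D^{-q/2+o(1)}$. Integrate this against $s\zeta^{s-1}d\zeta$, and add $O(D^{-s/4})$ for the lower levels. This proves (2). ∎

## B The central region and self-consistent weights

In this appendix, assume $n\ge cB\log B$. Let $\mathbb B=\{\|\theta\|\le r\}$, where $r$ is a small constant depending only on $q$ and $\Lambda$. By Lemma 1(iii), the balls $\mathbb B$ and $\mathbb B+\pi e_\emptyset$ embed disjointly in the torus. Call their complement the far region.

For an integer $0\le M=o(n)$, put
$$\kappa(\theta)=\prod_{|\alpha|=q}\cos^{2M}\theta_\alpha,\qquad G=(2\pi n)^{-B/2}(\det\Sigma)^{-1/2}=2^{-B-H_n}.$$
Only Theorem 2 needs $M>0$. By Lemma 1(iii), on $\mathbb B$ the function $\kappa$ is even, log-concave, and at least $e^{-CM\|\theta\|^2}$.

**Lemma 5** (Central and far integrals). For $h\in\mathcal H$ and $\theta\in\mathbb B$, we have $\varphi_h\ge\frac12$ and $\partial_\xi^2\log\varphi_h\le-\|\xi\|^2/4$.

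Suppose also that $h=1+O(B/n)$ uniformly, and fix $\delta>0$. Then, uniformly for $\delta n\le k\le n$,
$$\int_{\mathbb B}\varphi_h^k\kappa\,d\mu=(n/k)^{B/2}Ge^{o(B)},\qquad\int_{\rm far}|\varphi_h|^kd\mu\le Ge^{-ck}.$$
In particular, $J_k(h)\le(n/k)^{B/2}Ge^{o(B)}$.

*Proof.* The bound $\cos g\ge1-g^2/2$ gives $\varphi_h\ge1-r^2$. With Lemma 1(i), it also gives
$$-\partial_\xi^2\varphi_h=\mathbb E[hg_\xi^2\cos g_\theta]\ge(\tfrac12-Cr^2)\|\xi\|^2.$$
This proves the first claims.

When $h=1+O(B/n)$, Taylor expansion gives
$$\log\varphi_h=-\tfrac12\|\theta\|^2\big(1+O(\|\theta\|^2+B/n)\big).$$
Thus $\varphi_h^k\kappa=e^{-k\|\theta\|^2/2+o(B)}$ on $\{\|\theta\|^2\le20B/k\}$. This set carries at least half of the Gaussian integral $\int_{\mathbb R^B}e^{-k\|\theta\|^2/2}d\mu=(n/k)^{B/2}G$.

On the rest of $\mathbb B$,
$$\varphi_h^k\le e^{-k\|\theta\|^2/8}\le e^{-5B/4}e^{-k\|\theta\|^2/16}.$$
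That part contributes at most $e^{-5B/4}8^{B/2}\le1$ times the Gaussian integral.

By Lemmas 3 and 4, the far integral is at most $e^{-c(k-k_0)}B^{-(1/2-o(1))B}$. This is $Ge^{-ck+o(n)}$, because $B\log B=O(n)$ and $B\log(n/B)=o(n)$. ∎

From now on, gradients and Hessians use the inner product of $\|\cdot\|$. Equivalently, we write $g_\theta=\langle\theta,w\rangle$ with $w=\Sigma^{-1/2}v$. Then $\mathbb Eww^{\mathsf T}=I$ and $|w|^2\le CB$.

We use one standard fact. If a probability density $e^{-\Phi}$ on a convex set has $\nabla^2\Phi\succeq(n/8)I$, then
$$\operatorname{Var}F\le\frac8n\mathbb E|\nabla F|^2,\qquad\mathbb P(|F-\mathbb EF|\ge t)\le2e^{-nt^2/16}\ \text{ for 1-Lipschitz }F.\tag{3}$$
Both follow from their Gaussian versions and the contraction theorem of Caffarelli [2000]. By Lemma 5, (3) applies to densities proportional to $\varphi_h^{n-1}\kappa$ or $\varphi_h^n\kappa$ on $\mathbb B$, and to their products.

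**Lemma 6** (Self-consistent weights). There is $h\in\mathcal H$, with $h=1+O(B/n)$ uniformly, that has the following property. Let $\nu$ be the probability law proportional to $\varphi_h^n\kappa$ on $\mathbb B$, and put
$$u_\theta(x)=h(x)\cos g_\theta(x)/\varphi_h(\theta).$$
Then $\mathbb E_\nu u_\theta(x)=1$ for every $x\in\mathcal X$.

*Proof.* For $h\in\mathcal H$, let $\nu'_h$ be proportional to $\varphi_h^{n-1}\kappa$ on $\mathbb B$, and put $b_h(x)=\mathbb E_{\nu'_h}\cos g_\theta(x)$. The law $\nu_h'$ is even, so (3) gives $\mathbb E_{\nu_h'}g_\theta(x)^2\le CB/n$. Hence $1-CB/n\le b_h\le1$.

For large $d$, the map $h\mapsto b_h^{-1}/\mathbb Eb_h^{-1}$ is therefore a continuous self-map of the finite-dimensional compact convex set $\mathcal H$. Its values are $1+O(B/n)$. Brouwer's theorem gives a fixed point.

At a fixed point, $hb_h$ is constant. Averaging over $x$ identifies the constant as $\mathbb E_{\nu'_h}\varphi_h$. Thus $\mathbb E_\nu u_\theta(x)=h(x)b_h(x)/\mathbb E_{\nu'_h}\varphi_h=1$. ∎

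Fix this $h$, and write $\varphi=\varphi_h$. Since $\mathbb E_Pu_\theta=1$, we may define
$$\Gamma(\theta,\theta')=\mathbb E_P[u_\theta u_{\theta'}]-1=\mathbb E_P[(u_\theta-1)(u_{\theta'}-1)].$$

**Lemma 7** (Vanishing correlation). For large $d$, $|\Gamma|<1$ on $\mathbb B^2$. Moreover, $\mathbb E_{\nu\otimes\nu}e^{n\Gamma}\to1$.

*Proof.*

1. *A fourth-derivative bound.* For a matrix-valued function $A$ on $\mathcal X$ and independent $X,X'\sim P$, put
$$\rho(A)=\big(\mathbb E\langle A(X),A(X')\rangle^2\big)^{1/4}.$$
This is the Schatten 4-norm of the operator $E\mapsto\langle A(\cdot),E\rangle$ from matrices to $L^2(P)$. It therefore satisfies the triangle inequality and $\|\mathbb E[A\otimes A']\|_{\rm HS}\le\rho(A)\rho(A')$.

On $\mathbb B$, we have $|\nabla\varphi|\le2\|\theta\|$ and $\|\nabla^2\varphi\|_{\rm op}\le2$. By the quotient rule, $\nabla^2u_\theta(x)$ is a sum of bounded functions of $x$ multiplying
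$$ww^{\mathsf T},\quad w\nabla\varphi^{\mathsf T},\quad\nabla\varphi\,w^{\mathsf T},\quad\nabla\varphi\nabla\varphi^{\mathsf T},\quad\nabla^2\varphi.$$
For the first term, Lemma 1(i) gives
$$\rho^4\le C\,\mathbb E\langle w(X),w(X')\rangle^4\le C\,\mathbb E|w(X')|^4\le CB^2.$$
The other four matrices have Hilbert–Schmidt norm at most $C\sqrt B$ pointwise. Hence $\rho(\nabla^2u_\theta)\le C\sqrt B$, and
$$\|\nabla_\theta^2\nabla_{\theta'}^2\Gamma\|_{\rm HS}\le CB.$$

2. *Four Poincaré inequalities.* By Lemma 6, $\Gamma$ has $\nu$-mean zero in each variable separately. It is also even in each variable. Therefore $\Gamma$ and $\nabla_\theta\Gamma$ have mean zero in $\theta$, while $\nabla^2_\theta\Gamma$ and $\nabla_{\theta'}\nabla^2_\theta\Gamma$ have mean zero in $\theta'$. Applying (3) entrywise four times gives
$$\mathbb E\Gamma^2\le\frac8n\mathbb E|\nabla_\theta\Gamma|^2\le\Big(\frac8n\Big)^4\mathbb E\|\nabla_\theta^2\nabla_{\theta'}^2\Gamma\|_{\rm HS}^2\le\frac{CB^2}{n^4}.$$
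Since $\Gamma$ is symmetric, both $n\Gamma$ and $\sqrt n|\nabla\Gamma|$ tend to zero in probability.

3. *Uniform integrability.* Differentiation and Lemma 1(i) give, with constants independent of $r$,
$$\|u_\theta-1\|_2\le C(r^2+B/n),\quad\|\partial_\xi u_\theta\|_2\le C\|\theta\|\|\xi\|,\quad\|\partial^2_\xi u_\theta\|_2\le C\|\xi\|^2.\tag{4}$$
Thus, for large $d$, $|\Gamma|<1$ and $\|\nabla^2\Gamma\|_{\rm op}\le Cr^2$ on $\mathbb B^2$.

The set $\mathcal G=\{n|\Gamma|\le1,\ \sqrt n|\nabla\Gamma|\le1\}$ has probability tending to one. Put $T=\sqrt n\operatorname{dist}(\cdot,\mathcal G)$. Taylor expansion from the nearest point of $\mathcal G$ gives
$$n\Gamma\le1+T+Cr^2T^2.$$
By (3) and $\mathbb P(T=0)\ge\frac12$, the quantity $\mathbb Ee^{T^2/40}$ is bounded. For small $r$, so is $\mathbb Ee^{2n\Gamma}$. Together with Step 2, this proves the lemma. ∎

## C Reweighted moments

Let $\eta\in\mathbb Z^B$ have independent $\operatorname{Bin}(2M,\frac12)-M$ coordinates at order $q$, and zeros elsewhere. Then $2\eta$ has characteristic function $\kappa$. Define
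$$\Xi=2^{-n}\prod_ih(X_i)\sum_z\sum_{t\in\mathcal T}\mathbb P_\eta\big(S(z)=t+2\eta\big),\qquad\mathcal I=\int_{\mathbb B}\varphi^n\kappa\,d\mu=Ge^{o(B)}.$$
For $M=0$, we have $\Xi=2^{-n}N\prod_ih(X_i)$.

**Proposition 1** (Concentration of the weighted count). Suppose that one of the following holds for a fixed $\varepsilon>0$:

(i) $M=0$ and $n\ge H_n+\varepsilon B$;

(ii) $1\le M=o(n)$, $n\ge cB\log B$, and $n-H_n+\frac12B_q\log_2M\ge\varepsilon n$.

Then $\mathbb E\Xi=(1+o(1))2^B\mathcal I$, and $\Xi/\mathbb E\Xi\to1$ in $L^2$.

*Proof.* Case (i) also implies $n\ge cB\log B$, so Appendix B applies.

1. *First moment.* Fourier inversion gives
$$\mathbb E\Xi=\sum_{t\in\mathcal T}\int\varphi(\theta)^n\kappa(\theta)\cos(\theta^{\mathsf T}t)\,d\mu.$$
The two balls contribute equally, since $n$ is even and $t_\emptyset=0$. The far region contributes $o(\mathcal I)$ for each $t$. By (3) and Lemma 1(ii),
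$$\mathbb E_\nu(\theta^{\mathsf T}t)^2\le8\|t\|_*^2/n=O(B/n).\tag{5}$$
Each of the $2^{B-1}$ terms is therefore $(2+o(1))\mathcal I$, uniformly in $t$.

2. *Second-moment formula.* Put $h_2=h^2/\mathbb Eh^2$, $\varphi_2=\varphi_{h_2}$ and $J_k=J_k(h_2)$. Then $h_2=1+O(B/n)$, and
$$(\mathbb Eh^2)^n=(1+\operatorname{Var}h)^n=e^{o(B)}.$$

Draw two independent uniform assignments $z,z'$, and suppose they differ on $k$ units. Let $S_1$ and $S_2$ be the parts of $S(z)$ on and off those units. Then $S(z)=S_2+S_1$ and $S(z')=S_2-S_1$.

The two imbalances have the same parity, so they use the same $t$. With $\eta'$ an independent copy of $\eta$, the constraints read
$$S_1=\eta-\eta',\qquad S_2=t+\eta+\eta'.$$
The coordinate $\emptyset$ forces $k$ to be even. Under the weights $h_2$, the sums $S_1,S_2$ are independent, with step characteristic function $\varphi_2$.

Apply Fourier inversion to both constraints, and bound the factor $\cos(\lambda'^{\mathsf T}t)$ by one. This gives
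$$\mathbb E\Xi^2\le2^{B-1}(\mathbb Eh^2)^n\sum_{k\text{ even}}\binom nk2^{-n}F_k,\tag{6}$$
where
$$F_k=\iint\varphi_2(\lambda)^k\varphi_2(\lambda')^{n-k}\,\kappa\Big(\frac{\lambda'+\lambda}2\Big)\kappa\Big(\frac{\lambda'-\lambda}2\Big)d\mu(\lambda)\,d\mu(\lambda')=F_{n-k}.$$

3. *Intermediate distances.* Fix a small $\delta>0$, and consider $\delta n\le k\le(1-\delta)n$. By Lemma 5, the part of $F_k$ with a variable in the far region is at most $G^2e^{-cn}$. Its contribution to (6) is $o(4^B\mathcal I^2)$. The rest of $F_k$ is four copies of the integral over $\mathbb B^2$.

For $x,y\in[\frac12,1]$,
$$\sum_{k\text{ even}}\binom nk2^{-n}x^ky^{n-k}\le\frac{1+3^{-n}}2\Big(\frac{x+y}2\Big)^n.$$
Substitute $\theta=(\lambda'+\lambda)/2$ and $\theta'=(\lambda'-\lambda)/2$. Both lie in $\mathbb B$, and the Jacobian is $2^B$. Moreover,
$$\mathbb Eh^2\cdot\frac{\varphi_2(\lambda)+\varphi_2(\lambda')}2=\mathbb E[h^2\cos g_\theta\cos g_{\theta'}]=\varphi(\theta)\varphi(\theta')(1+\Gamma).$$
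By Lemma 7 and $0<1+\Gamma\le e^\Gamma$, these terms of (6) total at most
$$(1+o(1))\,2^{B-1}\cdot4\cdot\tfrac12\cdot2^B\,\mathcal I^2\,\mathbb E_{\nu\otimes\nu}e^{n\Gamma}=(1+o(1))4^B\mathcal I^2.$$

4. *Extreme distances.* By symmetry, it suffices to take $k<\delta n$. Since $\kappa\le1$, we have $F_k\le J_kJ_{n-k}$. For $M\ge1$, Cauchy–Schwarz in $\lambda$ and Parseval's identity also give
$$F_k\le\mathbb P(\eta=\eta')J_{n-k}\le M^{-B_q/2}J_{n-k}.$$
Lemma 5 gives $J_{n-k}\le2^kGe^{o(B)}$. After division by $4^B\mathcal I^2$, these terms of (6) are at most
$$2^{H_n-n+o(B)}\sum_{k<\delta n}\binom nk2^k\min\big\{J_k,\ \max(1,M)^{-B_q/2}\big\}.\tag{7}$$
Choose $\delta$ so that $\sum_{k<\delta n}\binom nk2^k\le2^{n\min(\varepsilon,1)/5}$. Then (7) tends to zero in case (ii). It also tends to zero in case (i) when $n\ge2H_n$.

In the remaining case, $n\le(1+o(1))B\log_2B$. For $k\ge k_0$, Lemma 4 gives $J_k\le2^{-n/4}$. For $k<k_0$, Hölder's inequality gives $J_k\le J_{k_0}^{k/k_0}\le B^{-ck}$. The sum in (7) is therefore at most
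$$1+(1+2B^{-c})^n=e^{o(B)}.$$
So (7) is at most $2^{-\varepsilon B+o(B)}$.

Steps 1, 3 and 4 give $\mathbb E\Xi^2\le(1+o(1))(\mathbb E\Xi)^2$. ∎

## D Proofs of the main results

We repeatedly use the following first-moment bound. For deterministic $\mathcal U\subset\mathbb Z^B$, Fourier inversion gives
$$\mathbb P\big(S(z)\in\mathcal U\text{ for some }z\big)\le2^n|\mathcal U|\,J_n(1).\tag{8}$$

**Proof of Theorem 1.** (a) Both $\mathbb E\log h$ and $\operatorname{Var}\log h$ are $O(B^2/n^2)$. Hence $\sum_i\log h(X_i)=o_P(B)$. Proposition 1(i) gives
$$N=2^n\,\Xi\Big/\prod_ih(X_i)=2^{n+B}Ge^{o_P(B)}=2^{n-H_n+o_P(B)}.$$
For the last assertion, let $\mathcal T$ select a minimizer of $\|\cdot\|_{\rm tab}$ with $t_\emptyset=0$ in each parity class. This is a rounding rule with $K=\Lambda^q$.

(b) Apply (8) with $\mathcal U=\mathcal T$. If $n\le n^\star/2$, then $n\ge k_0$ eventually, and Lemma 4 shows that the bound tends to zero. Otherwise, Lemma 5 bounds it by $2^{n-H_n+o(B)}\to0$. ∎

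**Proof of Theorem 2.** Theorem 1 covers $\gamma>1$. For $\gamma\le1$, we have
$$2^n=n^{(\gamma/2+o(1))B},\qquad J_n(1)\le n^{-(1/2-o(1))B}.\tag{9}$$
If $\gamma<1$, apply (8) to $\mathcal U=\{\|u\|_\infty\le n^{(1-\gamma)/2-\varepsilon}\}$ for small $\varepsilon>0$. This gives the lower bound, which is trivial at $\gamma=1$.

For the upper bound, fix $0<\varepsilon<\gamma$. Take the standard rule and $M=\lceil n^{1-\gamma+\varepsilon}\rceil$. Proposition 1(ii) applies with $\varepsilon/2$. Let $\Xi'$ be the part of $\Xi$ coming from $\|\eta\|_\infty>\sqrt M\log n$.

For $|\alpha|=q$, let $\kappa_{-\alpha}$ omit the factor indexed by $\alpha$. By Fourier inversion, the event $\eta_\alpha=\ell$ contributes to $\mathbb E\Xi$ at most
$$2^{B-1}\,\mathbb P(\eta_\alpha=\ell)\int\varphi^n\kappa_{-\alpha}\,d\mu.$$
The law proportional to $\varphi^n\kappa_{-\alpha}$ on $\mathbb B$ is even and satisfies (3). Under it, Lemma 1(iii) gives
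$$\mathbb E\cos^{2M}\theta_\alpha\ge1-M\,\mathbb E\theta_\alpha^2\ge1-CM/n.$$
Together with the far bound, this gives $\int\varphi^n\kappa_{-\alpha}d\mu\le C\mathcal I$. Hoeffding's inequality and a union bound now yield
$$\mathbb E\Xi'\le CBe^{-\log^2n}\,\mathbb E\Xi=o(\mathbb E\Xi).$$
Thus $\Xi>\Xi'$ with high probability. On that event, some assignment with equal arms has $\|S(z)\|_\infty\le1+2\sqrt M\log n$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

**Proof of Theorem 3.** By Lemma 1(ii),
$$n\mathcal R\asymp\inf_{\mathsf D}\big\|\mathbb E_{\mathsf D}[LS(Z)(LS(Z))^{\mathsf T}]\big\|_{\rm op}\ge\min_z|LS(z)|^2/B.\tag{10}$$

1. *Upper bound.* Draw independent seeds $\omega_\alpha$ uniformly from $[-1,1]$. Given a parity class, set $t_\emptyset=0$ and proceed through the other cells in order. Choose the unique $t_\alpha$ of the required parity with
$$(Lt)_\alpha\in(\omega_\alpha-1,\ \omega_\alpha+1].$$
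Given the earlier seeds, $(Lt)_\alpha-\omega_\alpha$ is uniform on $(-1,1]$. The coordinates of $Lt$ are therefore martingale differences bounded by two, and $\mathbb E_\omega(\xi^{\mathsf T}Lt)^2\le4|\xi|^2$. Also $\|t\|_\infty\le2^{q+1}$, so each $\omega$ defines a rounding rule.

Theorem 1(a) holds along every sequence of rules, and hence uniformly over them. By Fubini's theorem and Markov's inequality, with high probability the seeds admitting an exactly balanced assignment have measure at least one half.

Draw $\omega$ conditionally on this set, select such an assignment, and multiply it by a fair sign. This design is fair, and its operator norm in (10) is at most eight.

2. *Counting small vectors.* For $a>0$, put $\vartheta(a)=\sup_x\sum_{k\in\mathbb Z}e^{-a(k+x)^2}$. Sum $e^{-a|Lu|^2}$ over the coordinates of $u$ from last to first. Since $L$ is unitriangular,
$$\#\{u\in\mathbb Z^B:|Lu|^2\le\rho B\}\le\big(e^{a\rho}\vartheta(a)\big)^B.\tag{11}$$

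3. *The floor in (a).* We have $\vartheta(a)\to1$ as $a\to\infty$. Choose $a$ large and then $\rho$ small, so that (11) is at most $(3/2)^B$. Fourier inversion modulo two, with Lemmas 1(iii) and 3, bounds the probability of any one class of $\sum_iv(X_i)$ by
$$2^{-B}\sum_{\theta\in\{0,\pi\}^B}|\mathbb E\cos g_\theta|^n\le2^{1-B}+e^{-cn}.$$
So, with high probability, no vector counted in (11) has the required parity. Then (10) gives $\mathcal R\ge c/n$.

4. *Part (b).* We may assume $\varepsilon<1-\gamma$. Take $\rho=n^{1-\gamma-\varepsilon/2}$ and $a=1/\rho$. The count in (11) is at most $(C\rho)^{B/2}$. By (8) and (9), with high probability no assignment attains any of these vectors. Then (10) gives $\mathcal R\ge c\rho/n\ge n^{-\gamma-\varepsilon}$. ∎

**Proof of Theorem 4.** The final flip replaces $\mathcal T$ by the rule $-\mathcal T$. It therefore suffices to treat the design before the flip. Take $M=0$.

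1. *Decomposition.* Write $\Pi m=g_{\theta_0}$, and put
$$Y^-=Y(1)-Y(0)-\tau,\qquad Y^\circ=\tfrac12\big(Y(1)+Y(0)\big)-g_{\theta_0}(X).$$
Then $Y^\circ$ is orthogonal to $\mathcal F$, and both variables have bounded fourth moments. Conditioning on $X$ gives $\mathbb E(Y^-)^2+4\mathbb E(Y^\circ)^2=V_d$. Moreover,
$$\sqrt n(\hat\tau-\tau)=n^{-1/2}\sum_i(Y_i^-+2Z_iY_i^\circ)+2n^{-1/2}\theta_0^{\mathsf T}S(Z).$$
Under exact balance, the last term is $O(\sqrt{B/n})$ by Lemma 1(ii).

2. *Change of measure.* By Proposition 1, reweighting the experiment by $\Xi/\mathbb E\Xi$ changes its law by $o(1)$ in total variation. The factor $N$ in $\Xi$ cancels the normalization of the uniform design. Under the reweighted law, the first term above has characteristic function, at $s\in\mathbb R$,
$$\frac1{\mathbb E\Xi}\sum_{t\in\mathcal T}\int\chi(\theta)^ne^{-i\theta^{\mathsf T}t}d\mu,\qquad\chi(\theta)=\mathbb E\big[he^{i\sigma g_\theta}e^{is(Y^-+2\sigma Y^\circ)/\sqrt n}\big].\tag{12}$$

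3. *Far region.* We have $|\chi-\varphi|\le C/\sqrt n$. Splitting at $|\varphi|=n^{-1/4}$ gives
$$|\chi|^n\le e^{Cn^{3/4}}|\varphi|^n+(2n^{-1/4})^n.$$
By Lemma 5 and $B=o(n)$, each far integral in (12) is $o(\mathcal I)$. The two balls again contribute equally.

4. *Central region.* On $\mathbb B$, Taylor expansion gives
$$\frac\chi\varphi=1+\frac{is\,\ell(\theta)}{\sqrt n}-\frac{s^2}{2n}\big(V_d+O(\|\theta\|+B/n+n^{-1/2})\big),$$
where
$$\ell(\theta)=\mathbb E[u_\theta Y^-]+2i\,\mathbb E[hY^\circ\sin g_\theta]/\varphi(\theta).$$
The first term of $\ell$ has $\nu$-mean zero by Lemma 6. The second has mean zero because it is odd. Orthogonality gives
$$\partial_\xi\mathbb E[hY^\circ\sin g_\theta]=\mathbb E[Y^\circ g_\xi(h\cos g_\theta-1)].$$
With (4) and Lemma 1(i), this yields $|\nabla\ell|\le C(\|\theta\|+B/n)$.

By (3), $\mathbb E_\nu\|\theta\|^2\le8B/n$, and then $n\mathbb E_\nu|\ell|^2=O(B/n)$. Therefore $(\chi/\varphi)^n\to e^{-s^2V/2}$ in $\nu$-probability. Its modulus is at most $e^{C+C\sqrt n|\ell|}$, which has bounded second moment by the concentration bound in (3).

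Together with (5), this shows that each integral in (12) equals $2\mathcal I(e^{-s^2V/2}+o(1))$, uniformly in $t$. Since $\mathbb E\Xi\sim2^B\mathcal I$, expression (12) tends to $e^{-s^2V/2}$. Lévy's continuity theorem completes the proof. ∎

## References

- [Source] The source manuscript on the minimax excess variance of Horvitz–Thompson estimation over pooled pairwise Sobolev classes.
- E. Abbe, S. Li and A. Sly (2021). Proof of the contiguity conjecture and lognormal limit for the symmetric perceptron. *FOCS*.
- D. Achlioptas and Y. Peres (2004). The threshold for random $k$-SAT is $2^k\log2-O(k)$. *J. Amer. Math. Soc.*
- D. Altschuler and J. Niles-Weed (2022). The discrepancy of random rectangular matrices. *Random Structures & Algorithms*. arXiv:2101.04036.
- C. Borgs, J. Chayes and B. Pittel (2001). Phase transition and finite-size scaling for the integer partitioning problem. *Random Structures & Algorithms*.
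- L. Caffarelli (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*
- K. Costello, T. Tao and V. Vu (2006). Random symmetric matrices are almost surely nonsingular. *Duke Math. J.*
- M. Cytrynbaum (2026). The limits of experimental design: covariate balance beyond low dimension. arXiv:2608.18057.
- C. Franks and M. Saks (2020). On the discrepancy of random matrices with many columns. *Random Structures & Algorithms*. arXiv:1807.04318.
- C. Harshaw, F. Sävje, D. Spielman and P. Zhang (2024). Balancing covariates in randomized experiments with the Gram–Schmidt Walk design. *J. Amer. Statist. Assoc.*
- R. Hoberg and T. Rothvoss (2019). A Fourier-analytic approach for the discrepancy of random set systems. *SODA*.
- J. Hsu, J. Zubizarreta, D. Small and P. Rosenbaum (2015). Strong control of the familywise error rate in observational studies that discover effect modification by exploratory methods. *Biometrika*.
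- N. Kallus (2018). Optimal a priori balance in the design of controlled experiments. *J. R. Stat. Soc. B*.
- G. Kuperberg, S. Lovett and R. Peled (2017). Probabilistic existence of regular combinatorial structures. *Geom. Funct. Anal.*
- K. Morgan and D. Rubin (2012). Rerandomization to improve covariate balance in experiments. *Ann. Statist.*
- R. O'Donnell (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- S. Pocock and R. Simon (1975). Sequential treatment assignment with balancing for prognostic factors in the controlled clinical trial. *Biometrics*.
- A. Potukuchi (2018). Discrepancy in random hypergraph models. Preprint.
- R. Robinson and N. Wormald (1992). Almost all cubic graphs are Hamiltonian. *Random Structures & Algorithms*.
- P. Rosenbaum, R. Ross and J. Silber (2007). Minimum distance matched sampling with fine balance in an observational study of treatment for ovarian cancer. *J. Amer. Statist. Assoc.*
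- J. Spencer (1985). Six standard deviations suffice. *Trans. Amer. Math. Soc.*
- Y. Tao and L.-X. Zhang (2026). Theoretical properties of covariate-adaptive randomization with a diverging number of covariates. arXiv:2608.13442.
- P. Turner, R. Meka and P. Rigollet (2020). Balancing Gaussian vectors in high dimension. *COLT*.
- Y. Wang and X. Li (2022). Rerandomization with diminishing covariate imbalance and diverging number of covariates. *Ann. Statist.*
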